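# When Does a Search With Minimum Expected Detection Time Come to an End?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot looks for a target that is uniformly distributed in a polygon, along a route that minimizes the expected detection time. We ask whether it ever finishes covering the polygon.

First, we consider the lawn mowing search mechanism. With an axis-parallel unit square sensor, every optimal route is infinitely long if the polygon has unique leftmost and rightmost points, each at horizontal distance more than 1/2 from the start. With a unit disk sensor, the same holds if the convex hull has two corners of at most 45° that are more than 2 apart and more than 1 from the start. The angle 45° is best possible. In these cases no finite covering route is optimal, even among finite routes.

Second, we consider visibility-based search. In a simple polygon every optimal route finishes. For $n$ vertices with integer coordinates in $[0,N]$, its length is $O(n+\log N)$ times the perimeter. In contrast, we construct a polygon with one hole, and a starting point, for which no optimal route finishes.

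## 1 Introduction and Related Work

We study searches that are planned for the average case. Think of an inspection robot that knows a part has one defect and must locate it quickly. The *lawn mowing problem* [2] models a sensor of bounded range, and the *watchman route problem* [5] models a camera. Both ask for a shortest covering route, and so they optimize the worst case.

Sarmiento, Murrieta and Hutchinson [11] considered the expected detection time for visibility-based search. Nguyen [10] studied it under both mechanisms and gave pseudopolynomial-time approximation algorithms. His analysis starts from an optimal covering route of finite length. We ask whether such a route exists. Equivalently, does the best route for the average case have any worst-case guarantee? (The approximation bounds do not depend on the answer, since one can compare with an arbitrary covering route.)

The closest earlier work concerns search on a line. Beck and Beck [4] showed that the optimal search for a triangular distribution turns infinitely often and never reaches an endpoint. Baston and Beck [3] determined when optimal searches of an interval terminate. Heinonen [8, Propositions 4–6] gives short proofs for symmetric densities, and shows that the endpoints are approached doubly exponentially fast when the density vanishes like a power. We borrow their basic idea: turning back $\delta$ early saves time of order $\delta$, and may postpone probability of order only $\delta^2$.

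That argument does not settle the planar question. A planar route need not turn back, and it may pick up a corner in passing. Shortening it can also uncover a strip of area proportional to $\delta$. Indeed, Theorem 2 gives polygons with acute corners whose optimal routes do finish.

In the plane, Huynh, Mitchell, Nguyen and Polishchuk [9] described the structure of shortest routes that see a given area, and Conley and Georgiou [6] studied trade-offs between worst-case and average-case inspection of a disk. We know of no earlier result on termination in polygons, under either mechanism.

Our results are as follows.

1. For lawn mowing search, we give conditions on two corners under which no optimal route terminates (Theorem 1). For the square sensor they hold in every polygon without vertical hull edges, if the start is more than 1/2 from both vertical supporting lines. For the disk they involve a 45° bound, which cannot be increased (Theorem 2).
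2. Under the same conditions for the square sensor, with rectilinear movement, a covering route within $\varepsilon$ of the optimum has length $\Omega(\log\log(1/\varepsilon))$ (Theorem 3).
3. For visibility-based search in a simple polygon, every optimal route terminates, with an explicit length bound for integer coordinates (Theorem 4). Termination can fail with one hole (Theorem 5).

## 2 Preliminaries

Let $R$ be a closed polygon, possibly with holes, and let $s\in R$ be the starting point. We write $|\cdot|$ for length and area, and call the points of $R$ *targets*.

Under the *lawn mowing search mechanism*, the robot moves freely in the plane, and from position $p$ it detects the targets in $p+\chi$. The sensor $\chi$ is centered at the origin. It is either the axis-parallel closed square of side 1 or the closed disk of radius 1. Under the *visibility-based search mechanism*, the robot stays in $R$, and it detects $z$ from $p$ if the segment $pz$ lies in $R$.

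A *route* is a 1-Lipschitz curve $\gamma$ defined on $[0,\infty)$ with $\gamma(0)=s$. Let $T(z)$ be the first time at which $z$ is detected, and let $u(t)=|\{z\in R:T(z)>t\}|$ be the undetected area. The *cost* of $\gamma$ is
$$J(\gamma)=|R|\cdot E[T\mid\gamma]=\int_R T(z)\,dz=\int_0^\infty u(t)\,dt .$$
A route of minimum cost is *optimal*.

Put $L=\inf\{t:u(t)=0\}$, and say that $\gamma$ *terminates* if $L<\infty$. In that case $u(L)=0$ by right-continuity. The set detected by time $L$ is closed, so it is all of $R$. An optimal route has unit speed before time $L$, since otherwise reparametrizing it would lower its cost. Thus $L$ is the distance it travels before finishing.

**The termination problem.** *Given $R$ and $s$, do the optimal routes terminate?*

Throughout, $\Lambda_0$ denotes the length of some closed covering route through $s$.

**Lemma 1.** *An optimal route exists, and its cost is the infimum of the costs of terminating routes.*

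*Proof.* By the Arzelà–Ascoli theorem, some minimizing sequence $\gamma_k$ converges locally uniformly to a route $\gamma$. The positions that detect a given target form a closed set, so $T_\gamma\le\liminf T_{\gamma_k}$. By Fatou's lemma, $\gamma$ is optimal.

Now follow $\gamma$ until time $t$, retrace it to $s$, and run the covering route. The cost is at most $J(\gamma)+(2t+\Lambda_0)u(t)$. The last term tends to 0 because $u$ is monotone and integrable. ∎

Consequently, if no optimal route terminates, then every finite covering route is beaten by another finite covering route.

**Lemma 2.** *Let $\gamma$ be optimal and let $S$ be a measurable set of targets undetected at time $t$. If a closed detour of length $d$ from $\gamma(t)$ detects almost all of $S$, then*
$$\int_S (T(z)-t)\,dz\le d\,u(t).$$

*Proof.* Insert the detour. Almost every target of $S$ is now found by time $t+d$, and every other remaining target is delayed by at most $d$. The cost cannot have decreased. ∎

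## 3 Lawn Mowing Search Mechanism

### 3.1 Corners that keep the search going

Our tool is projection onto a closed half-plane $H$. For the square sensor we require $\partial H$ to be axis-parallel, and call the targets in $H+\chi$ *protected*. For the disk, $H$ is arbitrary and the protected targets are those in $H$. In both cases, a protected target detected from $p$ is also detected from the point of $H$ nearest to $p$.

**Lemma 3.** *Let $\gamma$ be optimal and $t<t'$. Suppose that $\gamma(t)\in H$ and that $\gamma(t')$ is at distance $h>0$ from $H$. Let $m$ be the area of the unprotected targets that are undetected at time $t$.*

*(a) If $m=0$, then $u(t')=0$.*

*(b) If $\gamma$ terminates, then*
$$(u(t')-m)\,\frac{h^2}{2(t'-t)}\le(2L+\Lambda_0)\,m .$$

*Proof.* From time $t$ on, replace $\gamma$ by its nearest-point projection onto $H$. This delays no protected target.

Let $t''$ be the last time in $[t,t']$ at which $\gamma$ is in $H$. On $[t'',t']$ the projected route runs along $\partial H$, so its length $\ell$ there satisfies $\ell^2+h^2\le(t'-t'')^2$. Traversing this piece at unit speed saves time at least $h^2/(2(t'-t))$. The saving applies to every protected target undetected at $t'$, and these have area at least $u(t')-m$. This proves (a).

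For (b), once the projection of $\gamma|_{[t,L]}$ is completed, return to $s$ and run the covering route. The unprotected targets are found by time $2L+\Lambda_0$. ∎

We call a vertex $v$ of $R$ a *tip* in the following cases.

- *Square sensor:* $v$ is the unique extreme point of $R$ in one of the four axis directions, and it lies more than 1/2 beyond $s$ in that direction.
- *Disk sensor:* $v$ is a vertex of the convex hull of $R$ with hull angle at most 45°, and $|v-s|>1$.

**Lemma 4.** *If an optimal route terminates, then $T(v)=L$ for every tip $v$.*

*Proof.* In each case we define a time $0<\tau\le T(v)\le L$, and suppose that $\tau<L$, so $u(\tau)>0$. For a sequence of times $t\uparrow\tau$ we apply Lemma 3(b) with $t'=\tau$ and a half-plane for which $m=O(h^2)$. Since $h\to0$, dividing by $h^2$ gives $u(\tau)/(\tau-t)=O(1)$, a contradiction.

*Square sensor.* Say $v$ is the rightmost point. Let $\tau$ be the first time at which the abscissa $\gamma_x$ equals $v_x-\frac12$. Take $H=\{x\le\gamma_x(t)\}$, so that $h=v_x-\frac12-\gamma_x(t)>0$. The unprotected targets satisfy $x>v_x-h$. As $v$ is the unique rightmost point, their area is $O(h^2)$.

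*Disk sensor.* Let $\tau=T(v)$. By Lemma 3(a), the route stays in the convex hull of $R$ before time $L$. Choose coordinates with $v=(0,0)$ and $q=\gamma(\tau)=(1,0)$. The hull lies in a wedge $-\beta_1\le\arg\le\beta_2$, where $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2\le\pi/4$.

After a reflection we may assume that $\beta_1<\pi/4$, and that $p=\gamma(t)$ has nonnegative ordinate for a sequence $t\uparrow\tau$. Indeed, if one $\beta_i$ equals $\pi/4$, we arrange that $\beta_1=0$. Otherwise both orientations have $\beta_1<\pi/4$, and one of them supplies the sequence.

Let $W$ be the wedge $-\beta_1\le\arg\le\pi/4$, and let $f(x,y)=x+\lambda y$. The line $f=1$ meets the sides of $W$ at
$$\frac{(1,1)}{1+\lambda}\qquad\text{and}\qquad\frac{(1,-\tan\beta_1)}{1-\lambda\tan\beta_1}.$$
Fix $\lambda\in(0,1)$ so small that both points are at distance less than 1 from $q$. Then for some $\rho,c>0$, the triangle $W\cap\{f\le1+\rho\}$ has vertices $v,w_1,w_2$ with $|w_i-q|\le1-c$.

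Write $p-q=(x,y)$ and $\delta=|p-q|>0$. We have $y\ge0$, and $|p|>1$ gives $x>-\delta^2/2$. Hence $f(p)-f(q)\ge\lambda\delta-\delta^2$. Take $H=\{f\ge f(p)\}$. For small $\delta$ we get $h\ge\lambda\delta/2$, and every unprotected target $z$ lies in the triangle. Write $z=\mu_1w_1+\mu_2w_2$. By convexity,
$$|z-q|\le1-c(\mu_1+\mu_2).$$
If $z$ is undetected at time $t$, then $|z-q|>1-\delta$, so $\mu_1+\mu_2<\delta/c$. Therefore $m=O(\delta^2)=O(h^2)$. ∎

**Theorem 1.** *If $R$ has two tips that do not lie in a common translate of $\chi$, then no optimal route terminates. This holds in particular in the following cases.*

*(i) The sensor is the square, and $R$ has unique leftmost and rightmost points, each at horizontal distance more than 1/2 from $s$.*

*(ii) The sensor is the disk, and the convex hull of $R$ has two vertices of angle at most 45°, at distance more than 2 from each other and more than 1 from $s$.*

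*Proof.* By Lemma 4, a terminating optimal route has every tip in $\gamma(L)+\chi$. ∎

For example, the optimal search of $|x|+|y|\le1$ from its center with the square sensor goes on forever.

### 3.2 The bound of 45° is best possible

**Theorem 2.** *For every $\alpha>45°$ there are a simple polygon $R$ and a point $s\in R$ with the following properties. The convex hull of $R$ has two vertices of angle less than $\alpha$, at distance more than 2 from each other and more than 1 from $s$. Every optimal route for the disk sensor terminates.*

*Proof.* Fix a small $\eta>0$ and put
$$s=(2,0),\quad p_1=(0,0),\quad p_2=(1-\eta,1+\eta),\quad p_3=(4,3).$$
These points are the vertices of a convex quadrilateral $Q$. Its angle at $p_1$ is $45°+\arctan\eta<\alpha$, and its angle at $p_3$ is less than 45°.

Let $g$ start at $q_0=s$ at time $t_0=0$. For $i=1,2,3$, let it head straight for $p_i$ until it is at distance 1, reaching a point $q_i$ at time $t_i$. Thus $q_1=(1,0)$ and $|q_2-q_1|=O(\eta)$. Before time $t_i$, the path $g$ is at distance more than 1 from $p_i$.

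Every point of the chain $sp_1p_2p_3$, other than $p_3$, is at distance *strictly* less than 1 from $g$:

- For $p_1$ and $p_2$, this holds because $g$ turns by less than 90° at $q_1$ and at $q_2$.
- For the rest of $sp_1$, use the first leg of $g$.
- For an interior point of $p_ip_{i+1}$, use the corresponding point of $q_iq_{i+1}$. Their difference is a proper convex combination of two distinct unit vectors.

For large $k$, let $R_k\subset Q$ consist of three *rooms* and thin strips along the chain. Room $i$ is a corner triangle of $Q$ at $p_i$, of diameter at most $k^{-3}$ and area $A_i=A_1k^{1-i}$. The strips have total area at most $A_3/k$. Then $R_k$ is a simple polygon with convex hull $Q$.

Suppose that each $R_k$ has a nonterminating optimal route $\gamma_k$. Pass to a subsequence converging locally uniformly to $\gamma$. Let $\tau_i^k$ be the first time at which $\gamma_k$ is within $1+k^{-3}$ of $p_i$, and let $\tau_0^k=0$. We show by induction on $i$ that $\tau_i^k\to t_i$ and that $\gamma=g$ on $[0,t_i]$.

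No target in room $j$ is found before $\tau_j^k$, so $J(\gamma_k)\ge\sum_{j\le i}A_j\tau_j^k$. As a competitor, follow $\gamma_k$ until $\tau_{i-1}^k$. At each $\tau_j^k$ with $1\le j<i$, insert a detour of length $4k^{-3}$ that detects all of room $j$. Then head for $p_i$ until room $i$ is detected, and finally cover $Q$ in bounded time. Since $A_1k^{-3}\le A_i/k$, the cost is at most
$$\sum_{j<i}A_j\tau_j^k+A_i\,(t_i+o(1)).$$
Hence $\limsup_k\tau_i^k\le t_i$. The only continuation of $g|_{[0,t_{i-1}]}$ that comes within distance 1 of $p_i$ by time $t_i$ is $g$ itself, and it does so exactly at $t_i$. This completes the induction.

By the strict inequalities and compactness, for large $k$ all targets undetected by $\gamma_k$ at time $t_3$ lie in the disk $B$ of radius 1/4 about $p_3$. As $\gamma_k$ does not terminate, it stays more than 3/4 from $p_3$ from then on. By Lemma 3(a), after any time $t\ge t_3$ it remains in the convex hull of $B$ and $\gamma_k(t)$. Its unit velocity therefore makes an angle of at most $\arcsin\frac13$ with the direction to $p_3$, almost everywhere. The distance to $p_3$ then decreases forever at rate at least $0.9$, which is impossible. ∎

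*Remark.* Theorem 1 is a sufficient condition and not a classification. We leave open the case of a large square searched with a disk.

### 3.3 The length of nearly optimal routes

For rectilinear movement, the setting of the experiments in [10], the projection argument becomes quantitative. The rate is the one that appears on the line [8].

**Theorem 3.** *Fix $R$ and $s$ as in Theorem 1(i), with the square sensor. If the cost of a rectilinear covering route is within $\varepsilon$ of the infimum over such routes, then its length $L$ is $\Omega(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. The constant depends on $R$ and $s$.*

*Proof.* Let the $x$-range of $R$ be $[a-\frac12,b+\frac12]$. Then $a<s_x<b$ and $L\ge b-a$. Let $l(t),r(t)\ge0$ be the amounts by which the route up to time $t$ falls short of the lines $x=a$ and $x=b$. Put $M=\max(l,r)$. For $0\le\delta\le b-a$, the part of $R$ within $\delta$ of either vertical supporting line has area $\Theta(\delta^2)$.

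We claim that for a small constant $c_0$ and a large constant $C_0$,
$$M(t)^4>C_0\varepsilon L\quad\Longrightarrow\quad\min(l(t),r(t))\ge c_0M(t)^2/L. \tag{1}$$
Say $M(t)=l(t)$. Put $\delta=2c_0M(t)^2/L$, which is less than $b-s_x$ for small $c_0$, and suppose that $r(t)<\delta/2$. Project the whole route onto $\{x\le b-\delta\}$, run it at unit speed, and append a rectilinear covering route. An area $\Omega(M(t)^2)$ at the left tip is found at least $\delta/2$ earlier. The unprotected targets add $O(\delta^2L)$ to the cost. For small $c_0$ the net gain is $\Omega(M(t)^4/L)$. It is at most $\varepsilon$, which proves (1).

Let $w=(b-a)/2$, and let $t_0$ be the first time with $M\le w/2$. Then $M(t_0)=\min(M(0),w/2)$ is a positive constant. After $t_0$, at most one of $l,r$ can decrease during an interval of length $w$, so $M(t+w)\ge\min(l(t),r(t))$.

Put $z_k=c_0M(t_0+kw)/L$, so that $z_0<1$. We have $z_{k+1}\ge z_k^2$ as long as the hypothesis of (1) holds at $t_0+kw$. Since $M(L)=0$, it first fails at some $k\le L/w+1$. Hence
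$$z_0^{\,2^{L/w+1}}\le z_k\le c_0(C_0\varepsilon L)^{1/4}/L .$$
As $z_0=\Theta(1/L)$, this gives $\log(1/\varepsilon)\le2^{O(L)}$. ∎

## 4 Visibility-Based Search Mechanism

### 4.1 Simple polygons

Let $P$ be a simple polygon with $n$ vertices. We use the shortest path map from $s$ [7]. The description of first visibility by chords that follows is standard; compare [1].

Up to a null set, the targets not seen from $s$ are partitioned according to the last vertex $r$ at which their shortest path from $s$ turns. We call the part belonging to $r$ its *fan*. It consists of the points seen from $r$ in the directions between the prolongation of the shortest path to $r$ and one of the edges at $r$. Parametrize these directions by their angle $\theta\in(0,\theta_r)$ from the prolongation. Let $A_r(\theta)$ be the area of the part of the fan with angle greater than $\theta$, and let $A_r=A_r(0)$.

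Let $c_r(\theta)$ be the chord that leaves $r$ in the direction *opposite* to $\theta$ and ends at the first boundary point. It splits $P$ into two closed polygons. One of them, $F_r(\theta)$, contains the fan's targets in direction $\theta$. The other contains $s$, which is not on the chord. The chords at $r$ do not cross, so $F_r(\theta)$ shrinks as $\theta$ grows.

Apart from finitely many $\theta$, the line of $c_r(\theta)$ contains no vertex other than $r$. A target in direction $\theta$ is then seen from the whole chord and from no point outside $F_r(\theta)$, because a sight line from the target that meets the chord runs along it. Its detection time is therefore the time $T_r(\theta)$ at which the route first reaches $c_r(\theta)$. The function $T_r$ is nondecreasing.

**Lemma 5.** *There is a constant $K_1$, depending on $P$ and $s$, with the following property. Every point of $c_r(\theta)$ is joined to $\bigcap_{\theta'}F_r(\theta')$ by a path in $P$ of length at most $K_1A_r(\theta)$. If the vertices have integer coordinates in $[0,N]$, one can take $K_1=O(N^5)$.*

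*Proof.* Let $D$ be the Euclidean diameter of $P$, and let $\rho$ be the least distance from a vertex to a nonincident edge. Then $A_r(\theta)\ge\rho^2(\theta_r-\theta)/2$. Choose $\sigma>0$ so that no line through $r$ with angle in $(\theta_r-\sigma,\theta_r)$ contains another vertex.

If $\theta\le\theta_r-\sigma$, walk along the chord to $r$. The length is at most $D(\theta_r-\theta)/\sigma$.

Otherwise the chords with angles in $[\theta,\theta_r)$ end on a common edge $e$ and sweep a triangle with apex $r$. The limiting side of this triangle lies in every $F_r(\theta')$. Walk to that side parallel to $e$. The length is at most that of the base, which is at most $D^2(\theta_r-\theta)/h$, where $h>0$ is the distance from $r$ to the line of $e$.

For integer coordinates we have $D\le2N$ and $\rho,h\ge1/(2N)$, and we can take $\sigma=1/(2N^2)$. ∎

**Theorem 4.** *For visibility-based search in a simple polygon $P$, every optimal route terminates. If the $n$ vertices have integer coordinates in $[0,N]$, then $L=O\big((n+\log N)\,|\partial P|\big)$.*

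*Proof.* Fix an optimal route and put $\Lambda=2|\partial P|$. From any position, a closed detour of length at most $\Lambda$ goes around $\partial P$ and sees everything. Lemma 2 gives
$$\int_t^\infty u\le\Lambda u(t),\qquad\text{and hence}\qquad u(t+2\Lambda)\le u(t)/2. \tag{2}$$

For $j\ge1$, let $\theta_{r,j}$ satisfy $A_r(\theta_{r,j})=2^{-j}A_r$. We call $t_{r,j}=T_r(\theta_{r,j})$ the $j$th *milestone* of fan $r$. It is finite because the cost is finite. Let $u_r(t)$ be the unseen area of the fan. If exactly $j$ of its milestones are at most $t$, where $0\le j\le\infty$, then
$$2^{-j-1}A_r\le u_r(t)\le2^{-j}A_r. \tag{3}$$

With $K=4K_1$, we also have
$$t_{r,j+1}-t_{r,j}\le K\,u(t_{r,j}). \tag{4}$$
To see this when the left side is positive, apply Lemma 2 at time $t_{r,j}$ to the part of the fan beyond $\theta_{r,j+1}$. That part has area $2^{-j-1}A_r$ and waits at least until $t_{r,j+1}$. By Lemma 5, it is seen by a detour of length at most $2K_12^{-j}A_r$.

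By (2), there is a time $t_0=O(\Lambda\log(2+K|P|/\Lambda))$ with $Ku(t_0)\le\Lambda$. Call a fan *awake* at time $t\ge t_0$ if it has a milestone in $[t_0,t]$, and *asleep* otherwise. The interval $[t_0,L)$ splits into at most $n+1$ intervals $[a,b)$ on which this classification is constant. We show that $b-a\le13\Lambda$ for each of them, which proves both assertions.

Fix such an interval and its classification of the fans. Let $m$ be the unseen area of the sleeping fans at time $a$, and let $f(t)$ be the unseen area of the awake fans. Then $u(t)\le m+f(t)$ for all $t\ge a$. By (3), $u(t)\ge m/2$ on $[a,b)$.

Put $a_{-1}=t_0$ and $a_0=a$. For $k\ge0$, consider the awake fans that have a milestone after $a_k$. Take the first such milestone of each, and let $a_{k+1}$ be the latest of these. If there are none, let $a_{k+1}=a_k$. For each fan considered, the preceding milestone lies in $[a_{k-1},a_k]$. Thus (4) and (3) give
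$$a_{k+1}-a_k\le Ku(a_{k-1}),\qquad f(a_k)\le2^{1-k}u(t_0).$$

As long as $f(a_k)>m$, we have $u(a_k)\le2f(a_k)\le2^{2-k}u(t_0)$. So every $a_k$, up to and including the first one with $f(a_k)\le m$, is at most
$$a+Ku(t_0)\Big(1+\sum_{k\ge0}2^{2-k}\Big)\le a+9\Lambda .$$
If there is no such first index, the bound holds for all $k$, and $f(a_k)\to0$. In either case $f(t)\le m$ at $t=a+9\Lambda$.

If $t\ge b$, we are done. Otherwise $0<u(t)\le2m$, and (2) yields $(b-t)\,m/2\le2\Lambda m$. Hence $b\le a+13\Lambda$. ∎

### 4.2 A polygon with one hole

A hole lets two shadow boundaries cross. The unseen area can then be quadratic in the distance still to be traveled, and the analogue of Lemma 5 fails.

**Theorem 5.** *There are a polygon with 12 vertices and one hole, and a starting point, for which no optimal visibility-based route terminates.*

*Proof.* Let $X=600$ and $\kappa=2/X$. Take the union of the *room* $[-2X,2X]\times[-3,\kappa]$ and the *alcove* $[-1,1]\times[\kappa,1]$. Remove the open rhombus with vertices $s=(0,-2)$, $(\pm2,-1)$ and $(0,0)$. Finally, stretch the polygon vertically by a large factor $Y$.

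Stretching preserves visibility and ratios of areas. We therefore keep the unstretched coordinates and areas, and multiply vertical displacements by $Y$ when measuring length. Until Step 3, implied constants are independent of $Y$.

**Visibility from low points.** Call a point *low* if $y\le-\frac32$. For $0\le\xi\le X$, let $\ell^+(\xi)$ be the line through $(\xi,-2)$ tangent to the hole from the right:
$$x=2+(\xi-2)(-1-y)\quad(\xi\le4),\qquad x=-\xi y/2\quad(\xi\ge4).$$
At every low height, its abscissa increases with $\xi$ at a rate between $\frac12$ and 2. Let $\ell^-(\xi)$ be its mirror image. For a route that has been low up to time $t$, let $\xi^\pm(t)$ be the largest $\xi$ for which it has touched $\ell^\pm(\xi)$. It has then touched all the lines of that family with smaller parameter.

Let $C^+$ be the triangle of the alcove above the line through $(-2,-1)$ and $(-1,\kappa)$. It lies in $x<0$. Let $C^-$ be its mirror image, and let $u^\pm(t)$ be the unseen area of $C^\pm$. Two facts hold for low routes.

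(A) We have $u(0)\le24$. Once $\xi^+\ge4$, all targets with $x\ge0$ outside $C^-$ have been seen, and symmetrically for $\xi^-$.

Indeed, the targets hidden from $s$ satisfy $|x|<2(y+2)$ and $-1<y\le1$. Each such target with $x\ge0$ outside $C^-$ is seen along the unobstructed line joining it to $(2,-1)$. This line is $\ell^+(\xi)$ for some $\xi\le4$.

(B) The area $u^\pm$ is a continuous function of $\xi^\pm$, and $u^\pm=\Theta\big((X-\xi^\pm)^2\big)$.

Indeed, let $z=(x,y)$ be interior to $C^+$. The corner $(-1,\kappa)$ blocks all sight lines from $z$ to low points that pass left of the hole. The right tangent $\ell^+(\xi(z))$ through $z$ is unobstructed. So $z$ is seen exactly when $\xi^+$ reaches $\xi(z)$. Where $\xi(z)\ge4$ we have $\xi(z)=2|x|/y$. On the closure of $C^+$ this attains its maximum $X$ only at the vertex $(-1,\kappa)$, and the part where it exceeds $X-\delta$ is, for small $\delta$, a triangle of area $\Theta(\delta^2)$.

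Now fix an optimal route.

**Step 1: within time $O(1)$, both $\xi^+$ and $\xi^-$ reach 4.** Walking from $s$ to $(X,-2)$ and then to $(-X,-2)$ sees everything, so $J\le72X$. Leaving the low points takes time at least $Y/2$. By (B), for large $Y$ one of $\xi^\pm$, say $\xi^+$, first reaches $X/2$ at a time $t_1=O(1)$. The robot then has abscissa at least $3X/8=225$.

Suppose that $\xi^-(t_1)=4-\varphi$ with $\varphi>0$. At some time $t\le t_1$ the robot was on $\ell^-(4-\varphi)$, where its abscissa was at most 2. Let $S$ be the open triangle with vertices $(-2,-1)$, $(0,0)$ and $(-\varphi,0)$. It has area $\varphi/2$. A low point that sees a point of $S$ lies strictly left of $\ell^-(4-\varphi)$, so $S$ is unseen at $t_1$. A horizontal detour at time $t$, of length at most $4\varphi$, reaches $\ell^-(4)$ and sees $S$. Lemma 2 gives $223\,\varphi/2\le96\varphi$, a contradiction.

By (A), we have $u=u^++u^-$ from time $t_1$ on.

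**Step 2: the route is low before time $L$.** Suppose that it first reaches $y=-\frac32$ at a time $t^*<L$. Let $t_2$ be the last earlier time with $y=-1.9$. Then $t_2\ge0.1Y\ge t_1$ and $t^*-t_2\ge0.4Y$. During $[t_2,t^*]$ the robot stays on one side of the hole, say the right, so $u^-$ is constant.

Let $t\in I=[t_2,t_2+0.01Y]$. Descending to $y=-2$, sweeping that line and returning sees everything. This detour has length at most $0.22Y+O(1)\le0.26Y$. Lemma 2 gives $0.39Yu^-(t)\le0.26Yu(t)$, that is,
$$u(t)\le3u^+(t)\qquad(t\in I). \tag{5}$$

In particular $u^+(t)>0$, and the robot lies on some $\ell^+(\xi)$ with $\xi<X$. A horizontal detour of length at most $4(X-\xi)$ sees the rest of $C^+$. By Lemma 2 and (5),
$$\int_t^\infty u^+\le12(X-\xi)\,u^+(t).$$
So $u^+$ is halved within time $24(X-\xi)$.

The first halving after $t_2$ therefore takes time $O(1)$. When $u^+$ first falls to $2^{-j}u^+(t_2)$, for $j\ge1$, the robot is on $\ell^+(\xi^+)$, and $X-\xi^+=O(2^{-j/2})$ by (B). The halving times thus sum to $O(1)$. For large $Y$, the area $u^+$ vanishes within $I$. This contradicts (5), since $t^*<L$.

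**Step 3: the route does not terminate.** Fix $Y$ as above and suppose that $L<\infty$. By Step 2 and (B), both $\xi^+$ and $\xi^-$ reach $X$, at different times. Say $\xi^+$ does so first, at a time $\tau>t_1$ and a point $q$. Let $z$ be the first point with abscissa 0 that the route visits afterwards. When it gets there, the area $u^-(\tau)>0$ of $C^-$ is still unseen.

Take $t<\tau$ close to $\tau$. Put $p=\gamma(t)$ and $\delta=|pq|>0$. Replace the route between $p$ and $z$ by the segment $pz$. This is allowed because the low points with $x\ge0$ form a convex set.

Both $p$ and the fixed point $z$ lie strictly left of the line $\ell^+(X)$ through $q$. So the angle $pqz$ is bounded away from 180°, and the shortcut saves at least
$$|pq|+|qz|-|pz|=\Omega(\delta).$$
The remaining targets of $C^-$ all gain this much. The only targets that can be delayed are those of $C^+$ unseen at time $t$. By (B), their area is $O(\delta^2)$, and appending a covering route finds them by time $2L+\Lambda_0$. The cost changes by at most $-\Omega(\delta)+O(\delta^2)$, which is negative for small $\delta$. This contradicts optimality. ∎

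## References

1. E. M. Arkin, A. Efrat, C. Knauer, J. S. B. Mitchell, V. Polishchuk, G. Rote, L. Schlipf, T. Talvitie. Shortest path to a segment and quickest visibility queries. *J. Comput. Geom.* 7 (2016).
2. E. M. Arkin, S. P. Fekete, J. S. B. Mitchell. Approximation algorithms for lawn mowing and milling. *Comput. Geom.* 17 (2000).
3. V. Baston, A. Beck. Generalizations in the linear search problem. *Israel J. Math.* 90 (1995).
4. A. Beck, M. Beck. Son of the linear search problem. *Israel J. Math.* 48 (1984).
5. W. Chin, S. Ntafos. Optimum watchman routes. *Proc. 2nd Symposium on Computational Geometry* (1986).
6. J. Conley, K. Georgiou. Disk and partial disk inspection: worst- to average-case and Pareto upper bounds. arXiv:2411.15391.
7. L. Guibas, J. Hershberger, D. Leven, M. Sharir, R. E. Tarjan. Linear-time algorithms for visibility and shortest path problems inside triangulated simple polygons. *Algorithmica* 2 (1987).
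8. R. A. Heinonen. Asymptotics of solutions to the linear search problem. arXiv:2602.20991.
9. K. C. Huynh, J. S. B. Mitchell, L. Nguyen, V. Polishchuk. Optimizing visibility-based search in polygonal domains. *SWAT* (2024).
10. L. Nguyen. Coverage path planning for minimizing expected time to search for an object with continuous sensing. arXiv:2408.00642.
11. A. Sarmiento, R. Murrieta, S. Hutchinson. An efficient strategy for rapidly finding an object in a polygonal world. *IROS* (2003).
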